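\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\V}{\mathbb V}
\newcommand{\err}{\mathrm{err}}

\title{Tensor Trace-Ratio Problem beyond the Rank Condition:\\ Exact Minimax Error and Optimality of the Closed-Form Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closed-form solution of the tensor trace-ratio problem was derived under a full row rank condition, which requires the number $m$ of training samples to be at most the number $n_1$ of horizontal slices. In practice it is applied with $m>n_1$, and Li and Wu asked why it still works. We answer this question in the Gaussian two-covariance model of recognition, with a fixed number of samples per class, unknown block circulant covariances, and class differences spread over many directions. First, we determine the asymptotic minimax classification error exactly, and prove that the closed-form solution attains it after centering and a leverage weighting. Only the number $n_1n_3$ of entries in a sample has to grow. The sample size may stay bounded, the number of classes may grow polynomially, and the within-class scatter may be singular. Second, we show that the rank condition marks the case in which learning fails: when it holds, no classifier beats guessing in the worst case. Third, a sparse closed-form solution attains the minimax error of the model with $k$ informative horizontal slices, however these are placed. Finally, Fisher's rule is strictly suboptimal in this setting: its error can tend to one while the error of the closed-form solution tends to zero.
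\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)} 62H30 $\cdot$ 62C20 $\cdot$ 15A69 $\cdot$ 65F20

\section{Introduction}\label{sec1}

Many methods of supervised dimensionality reduction maximize a ratio of two traces \cite{Ngo}. For image data, the t-product \cite{Kilmer} and related products allow this to be done without vectorizing the samples \cite{Dufrenois,Bouallala,Zahir}. The resulting tensor trace-ratio problem is usually solved through a sequence of eigenvalue problems.

Li and Wu \cite{LiWu}, extending a matrix result of Shi and Wu \cite{Shi}, replaced this sequence by one least-squares problem. For training data $\mathcal X\in\R^{n_1\times m\times n_3}$, their closed-form solution maximizes the trace ratio if ${\rm bcirc}(\mathcal X^T)$ has full row rank. This requires $m\le n_1$, whereas $m>n_1$ in all of their experiments. They left open the problem of explaining why the solution and its sparse variant perform well there.

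The purpose of the projection is to recognize new samples, so we study this problem through the classification error. We ask how small the error of \emph{any} method can be when the covariances are unknown, and how close the closed-form solution comes to it.

A large literature treats related questions for vector data. For two large classes, the limiting errors of Fisher's rule and of its ridge version are known when the dimension is proportional to the sample size \cite{Raudys,WangJiang,Dobriban}. Das Gupta \cite{DasGupta} studied optimality of two-class rules in finite samples, and Bickel and Levina \cite{Bickel} considered stationary noise. Minsker {\it et al.} \cite{Minsker} obtained two-class minimax bounds for anisotropic noise, up to constants in the exponent. Abramovich and Pensky \cite{Abramovich} gave separation conditions for many classes, and Ferrandi {\it et al.} \cite{Ferrandi} compared the trace-ratio method with Fisher's method. Face recognition typically has few samples per class, and often many classes. To our knowledge, neither the exact minimax error nor an optimal rule has been found in that regime when the covariances are unknown.

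We use the standard model for such data, in which the class means are random \cite{Ioffe,Prince}. There are $c$ classes with $\nu$ samples each. The between-class and within-class covariances $\Sigma_b$ and $\Sigma_w$ are block circulant, which is the structure that the t-product represents. The signal strength is $t=\tr(\Sigma_w^{-1}\Sigma_b)$, and every eigenvalue of $\Sigma_w^{-1}\Sigma_b$ is assumed small. Put
\begin{equation}\label{eq:tau}
\tau^2=\frac{\nu t^2}{n_1n_3}\cdot\frac{m^2(m-n_1)}{(m-1)(m+1)^2},
\qquad
\err_c(\tau)=\PP\Big(G_1+\tau\le\max_{2\le b\le c}G_b\Big),
\end{equation}
where $G_1,\dots,G_c$ are independent standard normal variables. Our contributions are the following.
\begin{itemize}
\item If $n_1/m$ stays below a constant smaller than one, the minimax error is $\err_c(\tau)+o(1)$ as $n_1n_3\to\infty$. A classifier computed from the closed-form solution, with no tuning parameter, attains it (Theorems \ref{th:upper} and \ref{th:main}). The same formula covers bounded $m$ with long tubes, and vector data with many classes.
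\item If $m\le n_1$, the minimax error is exactly $1-1/c$ over an explicit range of $t$ (Theorem \ref{th:rank}).
\item If only $k$ unknown horizontal slices are informative and $k\log(n_1n_3)=o(c)$, the minimax error is given by \eqref{eq:tau} with $k$ in place of $n_1$. A sparse closed-form solution attains it, even for $n_1\gg m$ (Theorem \ref{th:sparse}).
\item Fisher's rule, which corresponds to the ratio-trace formulation, needs a signal stronger by an explicit constant factor (Theorem \ref{th:fisher}).
\end{itemize}

Two ideas in the proof are classical. The reduction by the triangular group and the weights in Lemma \ref{lem:tele} go back to the work of Giri and Kiefer \cite{Giri} and Schwartz \cite{Schwartz} on locally minimax tests in fixed dimension. Our main step is to write both the closed-form scores and the least favorable log-likelihoods in terms of one martingale along the Gram--Schmidt process, and to control it uniformly in $m$, $n_1$, $n_3$ and $c$.

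Section \ref{sec2} describes the model. Section \ref{sec3} presents the classifier and proves its optimality. Section \ref{sec4} treats feature selection, Section \ref{sec5} gives the comparison with Fisher's rule, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Notations}
Calligraphic letters denote third-order tensors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\dagger$ for the Moore--Penrose inverse. Except in Section \ref{sec4},
\[
p=n_1,\qquad n=n_1n_3 .
\]
The letter $K$ and the symbol $O(\cdot)$ denote constants that depend only on the fixed quantities in Assumption \ref{as} below. A constant $K_l$ may also depend on a moment order $l$.

As in \cite{EKY}, we write $X\prec y$, or $X=O_\prec(y)$, if for all $\epsilon,l>0$ we have $\PP(|X|>n^\epsilon y)\le n^{-l}$ for large $n$, uniformly in the parameters. This holds if $\|X\|_{L^l}\le K_ly$ for every $l$. It is preserved by maxima over polynomially many variables.

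\subsection{The t-product and the closed-form solution}
Let $\widehat{\mathcal A}^{(j)}$, $j\in\mathbb Z/n_3\mathbb Z$, be the frontal slices of $\mathcal A$ after a discrete Fourier transform along the tubes. The t-product $\ast$, the transpose and the Moore--Penrose inverse act on these slices as the matrix product, the conjugate transpose and the matrix Moore--Penrose inverse \cite{Kilmer,LiWu}. The same transform block diagonalizes the block circulant matrix ${\rm bcirc}(\mathcal A)$.

For a real tensor, the slices $j$ and $-j$ are conjugate. Let $\Omega$ contain one element of each set $\{j,-j\}$. Put $(\F_j,\beta_j)=(\R,1)$ if $j=-j$, and $(\F_j,\beta_j)=(\mathbb C,2)$ otherwise. At most two frequencies are real, and $\sum_{j\in\Omega}\beta_j=n_3$.

The lateral slices of $\mathcal X\in\R^{n_1\times m\times n_3}$ are the training samples. They form $c$ classes of size $\nu$, so $m=c\nu$. Let $\mathcal C$ be their centroid, and let $\overline{\mathcal X}$ be the tensor obtained by subtracting $\mathcal C$ from each sample. Let $Y\in\R^{m\times c}$ be the class indicator matrix with $1/c$ subtracted from each entry. Let $\mathcal Y$ have first frontal slice $Y$ and all other frontal slices zero. The closed-form solution of \cite{LiWu}, applied to the centered data, is
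\begin{equation}\label{eq:closed}
\mathcal F=(\overline{\mathcal X}^T)^\dagger\ast\mathcal Y .
\end{equation}
In \cite{LiWu}, $\mathcal Y$ and $\mathcal F$ are replaced by orthonormal bases of their spans. We do not need that step.

\subsection{The classification model}
Let $\mathcal X_0\in\R^{n_1\times1\times n_3}$ be a test sample. Stack the frontal slices of the test sample and of the training samples into vectors $x_0,x_1,\dots,x_m\in\R^n$. We assume that
\begin{equation}\label{eq:model}
x_i=\mu+h_{a(i)}+\varepsilon_i,\qquad h_1,\dots,h_c\sim N(0,\Sigma_b),\qquad \varepsilon_0,\dots,\varepsilon_m\sim N(0,\Sigma_w),
\end{equation}
with all $h_b$ and $\varepsilon_i$ independent. The training labels $a(1),\dots,a(m)$ are known. The test label $a=a(0)$ is uniform on $\{1,\dots,c\}$ and is to be predicted.

\begin{definition}
The set $\Theta(t,\delta)$ consists of all $(\mu,\Sigma_b,\Sigma_w)$ such that $\Sigma_b$ and $\Sigma_w$ are block circulant with blocks of order $n_1$, $\Sigma_w$ is positive definite, and
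\[
\tr(\Sigma_w^{-1}\Sigma_b)=t,\qquad 0\preceq\Sigma_b\preceq\delta\,\Sigma_w .
\]
For a parameter set $\Theta$, the minimax error is $R^*(\Theta)=\inf_{\hat a}\sup_{\theta\in\Theta}\PP_\theta(\hat a\ne a)$. The infimum runs over all, possibly randomized, functions of $x_0,\dots,x_m$.
\end{definition}

Thus $2t$ is the expected squared Mahalanobis distance between two class means. Some cap $\delta$ is needed for $t$ to describe the difficulty. If $\Sigma_b$ has rank one, the means lie on a line, and sufficiently many classes cannot be separated even with known covariances.

\begin{assumption}\label{as}
The numbers $\nu\ge1$, $\gamma_0<1$, $0<\alpha<1/2$ and $\chi>0$ are fixed, $n\to\infty$, and
\[
p\le\gamma_0m,\qquad 2\le c\le n^\chi,\qquad \delta=n^{-\alpha},\qquad 0\le t\le n\delta .
\]
\end{assumption}

Under this assumption $p\le m-1$, and $\tau$ is of the same order as $t/\sqrt n$.

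\section{A minimax classifier based on the closed-form solution}\label{sec3}

\subsection{The classifier}
Algorithm \ref{alg1} evaluates \eqref{eq:closed} at the test sample and adds the results over the frequencies. Each frequency is damped according to the leverage $|y_j|^2$ of the test sample.

\begin{algorithm}[ht]
\caption{Classification by the closed-form solution}\label{alg1}
\textbf{Input:} The labeled training tensor $\mathcal X$ and a test sample $\mathcal X_0$.\\
\textbf{1.} Compute $\mathcal F$ by \eqref{eq:closed}.\\
\textbf{2.} For each frequency $j$, put $d_j=\widehat{\mathcal X}_0^{(j)}-\widehat{\mathcal C}^{(j)}$ and $y_j=\big(\widehat{\overline{\mathcal X}}{}^{(j)}\big)^\dagger d_j$.\\
\textbf{3.} Return the index of a largest entry of
\[
s=\sum_{j\in\mathbb Z/n_3\mathbb Z}\frac{(\widehat{\mathcal F}^{(j)})^Hd_j}{1+1/m+|y_j|^2}\in\R^c .
\]
\end{algorithm}

We first put the model in a canonical form. Index the coordinates of $\R^{m+1}$ by $0,\dots,m$. Let $\V$ be the $m$-dimensional subspace of vectors with zero sum, and put
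\[
e=\frac{(m,-1,\dots,-1)^T}{\sqrt{m(m+1)}},\qquad
g_b=\frac1{\sqrt\nu}\begin{pmatrix}0\\Y(:,b)\end{pmatrix},\qquad
E_b=eg_b^T+g_be^T,\qquad \omega=\sqrt{\frac{\nu m}{m+1}} .
\]
The $g_b$ lie in $\V_0=\V\cap e^\perp$ and sum to zero, and $g_a^Tg_b=\mathbf 1_{\{a=b\}}-1/c$.

For the test label $a$, consider the matrix whose $(i,i')$ entry is $1$ if samples $i$ and $i'$ are in the same class, and $0$ otherwise. Let $C_a$ be its compression to $\V$, and let $\overline C$ be the average of $C_1,\dots,C_c$. Then $0\preceq C_a\preceq(\nu+1)I$, and
\begin{equation}\label{eq:C}
C_a=\overline C+\omega E_a,\qquad \tr(C_aE_b)=2\omega\,g_a^Tg_b .
\end{equation}
The first identity holds because only row and column $0$ depend on $a$, and the $0$th coordinate vector projects to $\sqrt{m/(m+1)}\,e$. For the second, the numbers $e^T\overline Cg_b$ are equal by symmetry and sum to zero.

Let $X_j\in\F_j^{p\times(m+1)}$ hold the $j$th Fourier slices of all $m+1$ samples. Since the covariances are block circulant, the matrices $X_j$, $j\in\Omega$, are independent given $a$. They are real Gaussian or circular complex Gaussian according to $\F_j$. Choose an invertible $L_j$ over $\F_j$ which transforms the within-class covariance at frequency $j$ to $I$, and the between-class covariance to ${\rm diag}(\lambda_{j,1},\dots,\lambda_{j,p})$. Project the columns of $(L_jX_j)^H$ onto $\V\otimes\F_j$. This gives independent vectors
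\begin{equation}\label{eq:canon}
z_{j,i}\sim N_{\F_j}(0,\,I+\lambda_{j,i}C_a),\qquad 0\le\lambda_{j,i}\le\delta,\qquad \sum_{j,i}\beta_j\lambda_{j,i}=t .
\end{equation}
Here and below, sums over $(j,i)$ run over $j\in\Omega$ and $1\le i\le p$. Every array $(\lambda_{j,i})$ as in \eqref{eq:canon} arises from a parameter in $\Theta(t,\delta)$ with all $L_j=I$.

Let $P_j$ be the orthogonal projector onto the span of $z_{j,1},\dots,z_{j,p}$. It does not depend on $L_j$.

\begin{lemma}\label{lem:score}
If $p\le m-1$, then almost surely $s_b=\omega\sum_{j\in\Omega}\beta_j\,{\rm Re}(g_b^TP_je)$.
\end{lemma}
\begin{proof}
Write $\overline X=\widehat{\overline{\mathcal X}}{}^{(j)}$, which almost surely has full row rank, and $u=X_je=\sqrt{m/(m+1)}\,d_j$. Since $\V=\R e\oplus\V_0$, the Gram matrix of the centered rows of $X_j$ is $\overline X\,\overline X^H+uu^H$. The Sherman--Morrison formula gives
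\[
\omega\,g_b^TP_je=\frac{\omega}{\sqrt\nu}\,Y(:,b)^T\overline X^H(\overline X\,\overline X^H+uu^H)^{-1}u
=\frac{\omega}{\sqrt\nu}\,\frac{Y(:,b)^T\overline X^\dagger u}{1+|\overline X^\dagger u|^2}
=\frac{Y(:,b)^Ty_j}{1+1/m+|y_j|^2}.
\]
Now use $Y^Ty_j=(\widehat{\mathcal F}^{(j)})^Hd_j$ and pair conjugate frequencies.
\end{proof}

\subsection{The role of the full row rank condition}
Let $\Pi_{j,i}$ be the orthogonal projector of $\V\otimes\F_j$ onto the complement of $z_{j,1},\dots,z_{j,i}$, with $\Pi_{j,0}=I$. The next lemma is an instance of the Hunt--Stein theorem.

\begin{lemma}\label{lem:HS}
Fix an array $(\lambda_{j,i})$ as in \eqref{eq:canon}. Then $R^*(\Theta(t,\delta))$ is at least the Bayes error for predicting $a$ from the projectors $\Pi_{j,i}$, where $j\in\Omega$ and $i\le\min\{p,m-1\}$.
\end{lemma}
\begin{proof}
Consider the group of maps $X_j\mapsto U_jX_j+v_j\mathbf 1^T$, $j\in\Omega$, with $U_j$ invertible and lower triangular over $\F_j$. It is solvable and preserves $\Theta(t,\delta)$.

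The data have Lebesgue densities. Hence the randomized rules form a weak-$*$ compact convex subset of $(L^\infty)^c$, on which each error probability is continuous. The minimax rules therefore form a nonempty, compact, convex and invariant set. The Markov--Kakutani theorem, applied along the derived series of the group, gives a fixed point in this set. This almost invariant rule agrees almost everywhere with an invariant rule \cite[Section 6.5]{Lehmann}.

Almost surely, the first $\min\{p,m\}$ centered rows of each $X_j$ are linearly independent. Two such data sets are in the same orbit exactly when the spans of their first $i$ centered rows agree for all $j$ and all $i\le\min\{p,m-1\}$. An invariant rule is thus a function of these spans. Evaluate its error at the parameter with $L_j=I$.
\end{proof}

In model \eqref{eq:model}, ${\rm bcirc}(\mathcal X^T)$ has full row rank almost surely if $m\le n_1$, and never otherwise.

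\begin{theorem}\label{th:rank}
If $m\le n_1$ and $0\le t\le\delta(n_1-m+1)n_3$, then $R^*(\Theta(t,\delta))=1-1/c$.
\end{theorem}
\begin{proof}
Take $\lambda_{j,i}=0$ for $i<m$, and $\lambda_{j,i}=t/((n_1-m+1)n_3)$ for $i\ge m$. The projectors in Lemma \ref{lem:HS} are then independent of $a$. Guessing attains the resulting bound.
\end{proof}

\subsection{Auxiliary lemmas}
For the rest of this section, Assumption \ref{as} is in force and we condition on the test label $a$. Put $r_i=m-i+1$, the rank of $\Pi_{j,i-1}$. For $i\le p$ we have $r_i\ge\max\{2,(1-\gamma_0)m\}$. For a Hermitian $D$, define
\[
q_{j,i}=\frac{\Pi_{j,i-1}z_{j,i}}{|\Pi_{j,i-1}z_{j,i}|},\qquad
\xi_{j,i}(D)=r_i\,q_{j,i}^HDq_{j,i}-\tr(\Pi_{j,i-1}D),\qquad
w_i=\frac{m(m-p)}{p\,r_i(r_i-1)} .
\]

\begin{lemma}\label{lem:tele}
We have $\sum_{i=1}^pw_i=1$ and $w_i\le K/p$. If $\tr D=0$, then
\[
\sum_{i=1}^pw_i\,\xi_{j,i}(D)=\frac mp\tr(P_jD).
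\]
\end{lemma}
\begin{proof}
The first claims follow from $\sum_i1/(r_i(r_i-1))=1/(m-p)-1/m$ and $r_i>m-p$. Since $\Pi_{j,i}=\Pi_{j,i-1}-q_{j,i}q_{j,i}^H$,
\[
\frac{\xi_{j,i}(D)}{r_i(r_i-1)}=\frac{\tr(\Pi_{j,i-1}D)}{r_i}-\frac{\tr(\Pi_{j,i}D)}{r_i-1}.
\]
Sum over $i$ and use $\tr(\Pi_{j,p}D)=-\tr(P_jD)$.
\end{proof}

Next we describe one Gram--Schmidt step. For an orthogonal projector $\Pi$ of rank $r\ge2$ on $\V\otimes\F$, let $D_\Pi$ be the compression of $D$ to the range of $\Pi$, and put
\[
B_\Pi(C,D)=\frac{r\tr(C_\Pi D_\Pi)-\tr C_\Pi\,\tr D_\Pi}{r+2/\beta}.
\]

\begin{lemma}\label{lem:step}
Let $0\preceq C\preceq(\nu+1)I$ and $0\le\lambda\le\delta$. Let $z\sim N_\F(0,I+\lambda C)$, $q=\Pi z/|\Pi z|$ and $A=I+\lambda C_\Pi$. Let $x$ be uniform on the unit sphere of the range of $\Pi$.
\begin{enumerate}
\item The density of $q$ relative to the law of $x$ is $(\det A)^{-\beta/2}(q^HA^{-1}q)^{-\beta r/2}$. One can couple $q$ and $x$ so that $|q-x|\le K\lambda$ and, for each unit vector $v$,
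\[
\|\sqrt r\,v^Hq\|_{L^l}\le K_l,\qquad \|\sqrt r\,v^H(q-x)\|_{L^l}\le K_l\lambda .
\]
\item For Hermitian $D$, we have $\E[r\,q^HDq]-\tr D_\Pi=\lambda B_\Pi(C,D)+O(\lambda^2\|D\|_*)$.
\item If $\Pi$ is uniformly distributed among the projectors of rank $r$ and $\tr D=0$, then
\[
\E B_\Pi(C,D)=\frac{r(r-1)}{(m-1)(m+2/\beta)}\tr(CD).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Integrating out the radius gives the density, which is the angular Gaussian law \cite{Tyler}. Take $q=A^{1/2}x/|A^{1/2}x|$. The bounds follow from $\|A^{1/2}-I\|\le K\lambda$ and $\|\sqrt r\,v^Hx\|_{L^l}\le K_l$.

(ii) The moments of $x$ are $\E[r\,xx^H]=\Pi$ and
\begin{equation}\label{eq:sphere}
\E[r(x^HCx)(x^HDx)]=\frac{\tr C_\Pi\tr D_\Pi+(2/\beta)\tr(C_\Pi D_\Pi)}{r+2/\beta}.
\end{equation}
By linearity we may take $D=vv^H$ with $|v|=1$. Then
\[
r\,q^HDq=r\,x^HA^{1/2}D_\Pi A^{1/2}x\,\big(1-\lambda x^HCx+O(\lambda^2)\big).
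\]
The expectation is $\tr(AD_\Pi)-\lambda\E[r(x^HCx)(x^HDx)]+O(\lambda^2)$. Now insert \eqref{eq:sphere}.

(iii) Let $\mathsf P_\Pi$ be the orthogonal projection of the Hermitian operators onto the traceless ones supported on the range of $\Pi$. Its rank is $\beta(r-1)(r+2/\beta)/2$, and
\[
B_\Pi(C,D)=\frac r{r+2/\beta}\tr(C\,\mathsf P_\Pi D).
\]
The orthogonal or unitary group acts irreducibly on the traceless Hermitian operators. Hence the self-adjoint map $\E\mathsf P_\Pi$ is a scalar on that space. Taking traces shows that the scalar is $(r-1)(r+2/\beta)/((m-1)(m+2/\beta))$.
\end{proof}

We compare \eqref{eq:canon} with pure noise by writing $z_{j,i}=(I+\lambda_{j,i}C_a)^{1/2}z^\circ_{j,i}$, where the $z^\circ_{j,i}$ are independent standard Gaussian vectors. A superscript $\circ$ marks any quantity built from these vectors. Order the pairs $(j,i)$ lexicographically, and let $\E_{j,i}$ be the expectation conditional on all earlier vectors. Let $Z_j$ and $Z_j^\circ$ be the $m\times p$ matrices with columns $z_{j,i}$ and $z_{j,i}^\circ$, and put
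\[
\eta_j=\min\{1,\delta\cond(Z_j^\circ)\}\ge\delta .
\]

\begin{lemma}\label{lem:avg}
Let $u_{j,i}\ge0$ be deterministic weights.
\begin{enumerate}
\item We have $\|\Pi_{j,i}-\Pi^\circ_{j,i}\|\le K\eta_j$ and $\sum u_{j,i}\eta_j\prec\delta\sum u_{j,i}+\max u_{j,i}$.
\item Let $\varphi_{j,i}$ be functions of a projector of rank $r_i$ that are bounded by $K$ and $K$-Lipschitz in the spectral norm. Then
\[
\sum u_{j,i}\big(\varphi_{j,i}(\Pi_{j,i-1})-\E\varphi_{j,i}(\Pi^\circ_{j,i-1})\big)\prec\delta\sum u_{j,i}+\Big(\sum u_{j,i}^2\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) With $\Lambda={\rm diag}(\lambda_{j,1},\dots,\lambda_{j,p})$, we have $Z_j-Z_j^\circ=\sum_{l\ge1}\binom{1/2}{l}C_a^lZ_j^\circ\Lambda^l$. Its norm is at most $K\delta\|Z_j^\circ\|$. The two projectors have equal rank, and deleting columns does not decrease the smallest singular value. Therefore
\[
\|\Pi_{j,i}-\Pi^\circ_{j,i}\|=\|\Pi_{j,i}(I-\Pi^\circ_{j,i})\|\le\min\Big\{1,\frac{\|Z_j-Z_j^\circ\|}{\sigma_{\min}(Z_j^\circ)}\Big\}\le K\eta_j .
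\]

We next show that
\begin{equation}\label{eq:cond}
\PP(\cond(Z_j^\circ)>K)\le2e^{-m},\qquad \E\cond(Z_j^\circ)\le K .
\end{equation}
We have $\|Z_j^\circ\|\le K'\sqrt m$ except with probability $e^{-m}$. The unit sphere of $\F_j^p$ has an $\epsilon$-net with at most $(3/\epsilon)^{\beta_jp}$ points. Each of its points $v$ satisfies $\PP(|Z_j^\circ v|\le2\epsilon K'\sqrt m)\le(K\epsilon)^{\beta_jm}$. Since $p\le\gamma_0m$, a union bound with a small constant $\epsilon$ gives the first estimate. Next, $\|(Z_j^\circ)^\dagger\|$ is at most the sum of the reciprocal distances of each column from the span of the others. These distances are scaled chi variables with at least two degrees of freedom, so their reciprocals are bounded in $L^{3/2}$. Thus $\|\cond(Z_j^\circ)\|_{L^{5/4}}\le Km^{3/2}$. H\"older's inequality and the first estimate give the second.

Now fix $\epsilon>0$. If $m\ge n^{\epsilon/3}$, then all $\eta_j\le K\delta$ except with probability $2n\exp(-n^{\epsilon/3})$. Otherwise, the variables $\eta_j\sum_iu_{j,i}$ are independent and lie in $[0,n^{\epsilon/3}\max u_{j,i}]$. By Chernoff's inequality and \eqref{eq:cond}, their sum is at most $K\delta\sum u_{j,i}+n^{2\epsilon/3}\max u_{j,i}$, except with probability $\exp(-n^{\epsilon/3})$.

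(ii) By (i), we may replace $\Pi_{j,i-1}$ by $\Pi^\circ_{j,i-1}$, which is uniformly distributed. Concentration on $SO(m)$ and $SU(m)$ \cite[Chapter 5]{Meckes} bounds the $L^l$ norm of the centered variable $\varphi_{j,i}(\Pi^\circ_{j,i-1})$ by $K_lm^{-1/2}$. Different frequencies are independent. The $L^l$ norm of the whole sum is therefore at most
\[
K_l\Big(\frac1m\sum_j\Big(\sum_iu_{j,i}\Big)^2\Big)^{1/2}\le K_l\Big(\sum u_{j,i}^2\Big)^{1/2}.\qedhere
\]
\end{proof}

We also use the Burkholder--Rosenthal inequality \cite{Burkholder}. For martingale differences $D_i$ and $l\ge2$, it states that
\begin{equation}\label{eq:BR}
\Big\|\sum D_i\Big\|_{L^l}\le K_l\Big\|\Big(\sum\E[D_i^2\mid\text{past}]\Big)^{1/2}\Big\|_{L^l}+K_l\Big(\sum\E|D_i|^l\Big)^{1/l}.
\end{equation}

\subsection{The error of the closed-form solution}
Normalize the scores and define their margin by
\[
\sigma^2=\frac{n(m-p)}{m(m^2-1)},\qquad T_b=\frac{s_b}{\omega\sigma},\qquad \Gamma=T_a-\max_{b\ne a}T_b .
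\]
Lemmas \ref{lem:score} and \ref{lem:tele} give
\begin{equation}\label{eq:T}
T_b=\sum_{j,i}\kappa_{j,i}\,\xi_{j,i}(E_b),\qquad \kappa_{j,i}=\frac{\beta_j\,p\,w_i}{2m\sigma}\le\frac K{\sqrt n}.
\end{equation}
The number $\tau$ in \eqref{eq:tau} satisfies
\begin{equation}\label{eq:tau2}
\tau=\frac{t\omega(m-p)}{\sigma(m^2-1)}=\frac{t\omega m\sigma}{n}.
\end{equation}

\begin{theorem}\label{th:upper}
Under Assumption \ref{as}, for every real sequence $\epsilon_n\to0$,
\[
\PP_\theta(\Gamma\le\epsilon_n)=\err_c(\tau)+o(1)\qquad\text{uniformly in }\theta\in\Theta(t,\delta).
\]
In particular, Algorithm \ref{alg1} has error $\err_c(\tau)+o(1)$ at every parameter in $\Theta(t,\delta)$.
\end{theorem}
\begin{proof}
The proof has three stages. Write $\xi_{j,i}=\xi_{j,i}(E_b)$.

(i) \emph{The drift.} By Lemma \ref{lem:step}(ii),
\[
\E_{j,i}\xi_{j,i}=\lambda_{j,i}B_{\Pi_{j,i-1}}(C_a,E_b)+O(\delta\lambda_{j,i}).
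\]
The function $\Pi\mapsto B_\Pi(C_a,E_b)$ is bounded and Lipschitz, because $\|E_b\|_*\le2$ and $m/r_i\le K$. Apply Lemma \ref{lem:avg}(ii) with $u_{j,i}=\kappa_{j,i}\lambda_{j,i}$. These weights satisfy $\sum u_{j,i}\le K\tau$ and $\sum u_{j,i}^2\le K\delta^2$. Together with Lemma \ref{lem:step}(iii) and \eqref{eq:C}, this yields
\[
\sum\kappa_{j,i}\E_{j,i}\xi_{j,i}
=g_a^Tg_b\sum_{j,i}\frac{\beta_j\lambda_{j,i}\,\omega(m-p)}{\sigma(m-1)(m+2/\beta_j)}+O_\prec(\delta\tau+\delta).
\]
The factor $r_i(r_i-1)$ has cancelled against $w_i$. This is why only the total signal $t$ matters. At the real frequencies, replacing $m+2$ by $m+1$ changes the sum by at most $Kp\delta/(m^2\sigma)\le K\delta$. By \eqref{eq:tau2}, the drift equals $\tau g_a^Tg_b+O_\prec(\delta\tau+\delta)$.

(ii) \emph{The martingale.} Fix $(j,i)$, condition on the past, and drop the indices. Put $\eta=\delta+\|\Pi-\Pi^\circ\|$, so that $\eta\le K\eta_j$. We have $\Pi z-\Pi^\circ z^\circ=Rz^\circ$, where $R$ is determined by the past and $\|R\|\le K\eta$. For a unit vector $v$,
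\[
\sqrt r\,|v^H(q-q^\circ)|\le\frac{\sqrt r}{|\Pi^\circ z^\circ|}\Big(|v^HRz^\circ|+|v^Hq|\,|Rz^\circ|\Big).
\]
The first factor is bounded in $L^{3/2}$, since $r\ge2$. The second has $L^l$ norm at most $K_l\eta$, by Lemma \ref{lem:step}(i) and $m\le Kr$. As $E_b$ has rank two, H\"older's inequality gives $\E_{j,i}|\xi-\xi^\circ|\le K\eta$. All conditional moments of $\xi$ and $\xi^\circ$ are bounded. By the Cauchy--Schwarz inequality,
\[
\E_{j,i}|\xi-\xi^\circ|^2\le\big(\E_{j,i}|\xi-\xi^\circ|\big)^{1/2}\big(\E_{j,i}|\xi-\xi^\circ|^3\big)^{1/2}\le K\eta_j^{1/2}.
\]

Since $\E_{j,i}\xi^\circ_{j,i}=0$, the variables $\kappa_{j,i}(\xi_{j,i}-\E_{j,i}\xi_{j,i}-\xi_{j,i}^\circ)$ are martingale differences. Their conditional variances sum to at most $K(n^{-1}\sum_{j,i}\eta_j)^{1/2}$. This quantity is bounded, and it is $O_\prec(\delta^{1/2})$ by Lemma \ref{lem:avg}(i). The last term of \eqref{eq:BR} is at most $K_ln^{1/l-1/2}$. So the martingale is $O_\prec(\delta^{1/4})$. With stage (i), we obtain simultaneously for all $b$
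\begin{equation}\label{eq:expand}
T_b=T_b^\circ+\tau\,g_a^Tg_b+O_\prec(\delta^{1/4}+\delta\tau).
\end{equation}

(iii) \emph{The pure noise scores.} Let $W_j\in\V_0$ be $\beta_j$ times the real part of $P_j^\circ e-(e^TP_j^\circ e)e$, and put $W=\sum_jW_j$. Then $T_b^\circ=g_b^TW/\sigma$. The $W_j$ are independent and rotation invariant in $\V_0$. Moreover,
\[
|W_j|^2=\beta_j^2\,U(1-U)\,U',\qquad U=e^TP_j^\circ e\sim{\rm Beta}\Big(\frac{\beta_jp}2,\frac{\beta_j(m-p)}2\Big).
\]
Here $U'=1$ at a real frequency. At a complex frequency, $U'$ is an independent ${\rm Beta}(\frac{m-1}2,\frac{m-1}2)$ variable. Hence
\[
\E|W_j|^2=\frac{\beta_jp(m-p)}{m(m+2/\beta_j)},\qquad {\rm Var}|W_j|^2\le\frac{Kp}{m^2},\qquad \E|W|^2=(m-1)\sigma^2\big(1+O(1/n)\big).
\]

By passing to subsequences, we may assume that $m$ is constant or that $m\to\infty$. In both cases we claim that $W$ can be coupled with a standard Gaussian vector $G\in\V_0$ so that
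\begin{equation}\label{eq:gauss}
\max_b|T_b^\circ-g_b^TG|\to0\quad\text{in probability}.
\end{equation}
If $m$ is constant, then $n_3\to\infty$, and the claim follows from the central limit theorem. Suppose that $m\to\infty$. The cross terms $W_j^TW_{j'}$, $j<j'$, are uncorrelated and have variance $\E|W_j|^2\,\E|W_{j'}|^2/(m-1)$. So $|W|^2/\E|W|^2$ has variance $O(1/n+1/m)$. By rotation invariance we may write $W=|W|G/|G|$, and then
\[
\frac{|W|}{\sigma|G|}=1+O_\PP(n^{-1/2}+m^{-1/2}).
\]
Since $\max_b|g_b^TG|=O_\PP(\sqrt{\log c})$ and $c\le\min\{m,n^\chi\}$, \eqref{eq:gauss} follows.

The vector $(g_b^TG)_b$ has the law of $(G_1,\dots,G_c)$ minus its average. If $\tau\le\log n$, then \eqref{eq:expand} and \eqref{eq:gauss} show that $\Gamma$ differs by $o_\PP(1)$ from a variable distributed as $G_1+\tau-\max_{b\ge2}G_b$. That variable has density at most one, which proves the assertion. If $\tau>\log n$, the same estimates give $\Gamma\to\infty$ in probability, and $\err_c(\tau)\to0$.
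\end{proof}

\subsection{Optimality among all classifiers}
We now prove the main theorem. The least favorable parameter distributes the signal according to the weights $w_i$. With this choice, the closed-form scores are the log-likelihoods to leading order.

\begin{theorem}\label{th:main}
Under Assumption \ref{as},
\[
R^*(\Theta(t,\delta))=\err_c(\tau)+o(1),
\]
and Algorithm \ref{alg1} attains this value.
\end{theorem}
\begin{proof}
Theorem \ref{th:upper} gives the upper bound. The lower bound is immediate if $t=0$ or $\tau>\log n$, so assume $0<\tau\le\log n$. Choose
\[
\lambda_{j,i}=\frac{tw_i}{n_3}\le\frac{K\tau}{\sqrt n}.
\]
This array satisfies \eqref{eq:canon} for large $n$, since $\alpha<1/2$. By Lemma \ref{lem:HS}, it suffices to bound the error of the maximum likelihood rule based on the $\Pi_{j,i}$. By Lemma \ref{lem:step}(i), the log-likelihood of the label $b$ is
\[
\ell_b=-\sum_{j,i}\frac{\beta_j}2\Big(\log\det A_{j,i,b}+r_i\log\big(q_{j,i}^HA_{j,i,b}^{-1}q_{j,i}\big)\Big),\qquad
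A_{j,i,b}=I+\lambda_{j,i}(C_b)_{\Pi_{j,i-1}} .
\]

(i) \emph{Expansion of one term.} Drop the indices $(j,i)$. Put
\[
C=\overline C_\Pi,\qquad D=\omega(E_b)_\Pi,\qquad A=I+\lambda C,\qquad N=CD+DC+D^2 .
\]
Then $A_{j,i,b}=A+\lambda D$ by \eqref{eq:C}. Since $D$ has rank at most two,
\begin{align*}
\log\det(A+\lambda D)-\log\det A&=\lambda\tr D-\lambda^2\tr(CD+D^2/2)+O(\lambda^3),\\
(A+\lambda D)^{-1}-A^{-1}&=-\lambda D+\lambda^2N+\lambda^3R .
\end{align*}
The matrix $R$ is determined by the past and has bounded norm. Its rank is at most six, because the left side has rank at most two and $-\lambda D+\lambda^2N$ has rank at most four. By Lemma \ref{lem:step}(i), the variables $rq^HDq$, $rq^HNq$ and $rq^HRq$ have bounded conditional moments of every order. Using $q^HA^{-1}q=1-\lambda q^HCq+O(\lambda^2)$, we get
\[
r\log\frac{q^H(A+\lambda D)^{-1}q}{q^HA^{-1}q}
=-\lambda r\,q^HDq+\lambda^2r\Big(q^HNq-(q^HDq)\,q^H(C+D/2)q\Big)+O_\prec(\lambda^3).
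\]
Up to a quantity that does not depend on $b$, the $(j,i)$ term of $\ell_b$ is therefore
\begin{equation}\label{eq:term}
\frac{\beta}2\Big(\lambda\omega\,\xi(E_b)+\lambda^2\Psi_b(\Pi,q)\Big)+O_\prec(\lambda^3),
\end{equation}
where
\[
\Psi_b(\Pi,q)=\tr(CD+D^2/2)-r\,q^HNq+r(q^HDq)\,q^H(C+D/2)q .
\]

(ii) \emph{Summation.} By \eqref{eq:T} and \eqref{eq:tau2}, the first-order terms in \eqref{eq:term} sum to exactly
\[
\frac{t\omega m\sigma}{n}\,T_b=\tau T_b .
\]
Also $\sum\lambda_{j,i}^2\le K\tau^2$, while $\sum\lambda_{j,i}^3$ and $(\sum\lambda_{j,i}^4)^{1/2}$ are at most $K\delta\tau^2$. In particular, the remainders in \eqref{eq:term} sum to $O_\prec(\delta\tau^2)$.

It remains to treat the second-order terms. The variable $\Psi_b$ has bounded conditional moments. By \eqref{eq:BR}, replacing it by $\E_{j,i}\Psi_b$ changes the sum by $O_\prec(\delta\tau^2)$. The coupling in Lemma \ref{lem:step}(i) gives $\E_{j,i}\Psi_b=\psi_b(\Pi)+O(\lambda)$, where $\psi_b(\Pi)$ is the average of $\Psi_b(\Pi,x)$ over uniform $x$. By \eqref{eq:sphere},
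\[
\psi_b(\Pi)=-\tr(CD+D^2/2)+\frac{\tr D\,\tr(C+D/2)+(2/\beta)\tr(CD+D^2/2)}{r+2/\beta}.
\]
This function is bounded and Lipschitz in $\Pi$. By Lemma \ref{lem:avg}(ii), replacing it by $\E\psi_b(\Pi^\circ)$ again changes the sum by $O_\prec(\delta\tau^2)$. Finally, $\E\psi_b(\Pi^\circ)$ does not depend on $b$. Indeed, a permutation of the training classes is an orthogonal map of $\V$ that fixes $e$ and $\overline C$ and permutes the $g_b$.

We conclude that, for a random variable $\ell$ common to all labels,
\[
\max_b|\ell_b-\ell-\tau T_b|\prec\delta\tau^2 .
\]
Since $\tau\le\log n$, this maximum is smaller than $\tau\delta^{1/2}/2$ with probability $1-o(1)$. On that event, the maximum likelihood rule is wrong whenever $\Gamma\le-\delta^{1/2}$. By Theorem \ref{th:upper}, its error is at least $\err_c(\tau)-o(1)$.
\end{proof}

\begin{remark}\label{rem:thr}
Suppose that $c\to\infty$. Since $\max_bG_b/\sqrt{2\log c}\to1$ in probability, there is a sharp recognition threshold at
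\[
t_*=\sqrt{\frac{2\,n_1n_3\log c}{\nu\,(1-n_1/m)}} .
\]
For fixed $\epsilon>0$, the error of Algorithm \ref{alg1} tends to zero if $t\ge(1+\epsilon)t_*$. The worst-case error of every classifier tends to one if $t\le(1-\epsilon)t_*$. This includes vector data, where $n_3=1$.
\end{remark}

\begin{remark}
Suppose that $m$ is fixed and $\sqrt{n_3}\ll t\ll\delta n_3$. For $n_1=m-1$, the error of Algorithm \ref{alg1} tends to zero. For $n_1=m$, no classifier beats guessing in the worst case. The transition is exactly at the rank condition, and not at the point $n_1=m-c$ beyond which the within-class scatter is singular. Theorem \ref{th:main} even covers $\nu=1$, where that scatter is zero.
\end{remark}

\section{A sparse closed-form solution for tensor feature selection}\label{sec4}

Sparsity removes the obstruction of Theorem \ref{th:rank}. Let $\Theta_k(t,\delta)$ be the subset of $\Theta(t,\delta)$ on which $\Sigma_w^{-1}\Sigma_b={\rm bcirc}(\mathcal M)$ for a tensor $\mathcal M$ with at most $k$ nonzero horizontal slices. This is the $\ell_{2,0}$ constraint of \cite{LiWu}, imposed on the population discriminant tensor.

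Algorithm \ref{alg2} selects slices by the least-squares residual. It uses a vanishing fraction of the classes for this purpose, so that the selection is independent of the other classes. Errors on the classes set aside are included in its error probability.

\begin{algorithm}[ht]
\caption{Classification by a sparse closed-form solution}\label{alg2}
\textbf{Input:} The labeled tensor $\mathcal X$, a test sample $\mathcal X_0$, and $k\le n_1$.\\
\textbf{1.} Put $L=k\log(n_1n_3)$, and set aside $c'=\lceil\sqrt{Lc}\,\rceil$ classes.\\
\textbf{2.} Using only these classes, choose a set $\widehat J$ of $k$ horizontal slices that minimizes
$\min_{\mathcal F}\|\overline{\mathcal X}(J,:,:)^T\ast\mathcal F-\mathcal Y\|_F$ over $|J|=k$.\\
\textbf{3.} Apply Algorithm \ref{alg1} to the slices in $\widehat J$ and the other $c-c'$ classes.
\end{algorithm}

\begin{theorem}\label{th:sparse}
Let $\nu\ge2$ and $k\log(n_1n_3)=o(c)$. Suppose that Assumption \ref{as} holds with $p=k$ and $n=kn_3$. Let $\tau_k$ be given by \eqref{eq:tau} with $k$ in place of $n_1$. Then
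\[
R^*(\Theta_k(t,\delta))=\err_c(\tau_k)+o(1),
\]
and Algorithm \ref{alg2} attains this value.
\end{theorem}
\begin{proof}
Any model with $k$ horizontal slices can be padded with independent white noise to give a member of $\Theta_k(t,\delta)$. So the lower bound follows from Theorem \ref{th:main}.

For the upper bound, restrict the samples to a set $J$ of $k$ slices. The restricted samples again follow \eqref{eq:model}, with the same cap $\delta$ and some signal strength $t(J)$. If $J$ contains the nonzero slices of $\mathcal M$, then $t(J)=t$. To see this, let $S$ consist of the columns of the identity that belong to $J$, and write $\Sigma_w^{-1}\Sigma_b=SU$. Then $(S^T\Sigma_wS)^{-1}S^T\Sigma_bS=US$, which has the same trace as $SU$.

The centered sample space of the $c'$ classes has dimension $M=\nu c'-1$. Let $Q$ be the projector onto the $(c'-1)$-dimensional space of class contrasts. For each $J$, the canonical form \eqref{eq:canon} holds in this space, with $\nu Q$ in place of $C_a$ and $t(J)$ in place of $t$. By Parseval's identity, Step 2 maximizes $\sum_j\beta_j\tr(P_jQ)$. Apply Lemma \ref{lem:tele}, with $(M,k)$ in place of $(m,p)$, to the traceless part of $Q$. Since $\xi_{j,i}(I)=0$, Step 2 equivalently maximizes
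\[
V(J)=\sum_{j,i}\beta_j\,kw_i\,\xi_{j,i}(Q),\qquad\text{where } kw_i=1+O(k/M).
\]

Every projector $\Pi$ that occurs has corank less than $k$. Hence $\tr Q_\Pi$ and $\tr Q_\Pi^2$ both equal $M/\nu+O(k)$. Lemma \ref{lem:step}(ii) gives
\[
\E_{j,i}\xi_{j,i}(Q)=\lambda_{j,i}M(1-1/\nu)\big(1+O(k/M+\delta)\big).
\]
Given the past, $\xi_{j,i}(Q)$ is a $KM$-Lipschitz function of the uniform vector $x$ in Lemma \ref{lem:step}. By concentration on the sphere, it is sub-Gaussian about its mean with variance proxy $KM$. There are at most $e^L$ sets $J$, and $L\to\infty$. Azuma's inequality and a union bound show that, with probability $1-o(1)$,
\[
\frac{V(J)}{M(1-1/\nu)}=t(J)\big(1+O(k/M+\delta)\big)+O\big(\sqrt{nL/M}\big)\qquad\text{for all }J .
\]
We have $L/M\to0$ and $k\log n\le L$. On this event, therefore,
\[
\frac{t(\widehat J)}{\sqrt n}\ge\Big(1-o\Big(\frac1{\log n}\Big)\Big)\frac t{\sqrt n}-o(1).
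\]

The test label belongs to the remaining classes with probability $1-c'/c\to1$. Conditionally on this, the data in Step 3 are independent of $\widehat J$. By Theorem \ref{th:upper}, the error of Step 3 is $\err_{c-c'}(\tau')+o(1)$, where
\[
\tau'=\sqrt{\nu/n}\;t(\widehat J)\big(1+O(k/m)\big)\ge\big(1-o(1/\log n)\big)\tau_k-o(1).
\]
If $\tau_k\le\log n$, then $\tau'\ge\tau_k-o(1)$. If $\tau_k>\log n$, the error tends to zero. The function $\err_c(\tau)$ increases in $c$, and it is decreasing and $1$-Lipschitz in $\tau$. In both cases the total error is at most $\err_c(\tau_k)+o(1)$.
\end{proof}

\begin{remark}
Step 2 is a combinatorial search. Theorem \ref{th:sparse} shows that least-squares selection is statistically optimal. It makes no claim about the cost of the search.
\end{remark}

\section{Comparison with Fisher's rule}\label{sec5}

Let $\mathcal S_w$ be the within-class scatter tensor, and let $\bar x_b$ be the centroid of class $b$. Fisher's rule chooses the label that minimizes
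\[
(x_0-\bar x_b)^T{\rm bcirc}(\mathcal S_w)^{-1}(x_0-\bar x_b).
\]
This is nearest-centroid classification after the ratio-trace projection, normalized to make the within-class scatter the identity.

\begin{theorem}\label{th:fisher}
Under Assumption \ref{as}, suppose that $\nu\ge2$, $c\to\infty$ and $n_1/m\to\gamma\in(0,1-1/\nu)$. With $t_*$ as in Remark \ref{rem:thr}, put
\[
\gamma'=\frac{\gamma\nu}{\nu-1},\qquad t_F=t_*\sqrt{\Big(1+\frac1{2\nu}\Big)\frac{1-\gamma}{1-\gamma'}}\;>\;t_* .
\]
Fix $\epsilon>0$. Uniformly over $\Theta(t,\delta)$, the error of Fisher's rule tends to zero if $t\ge(1+\epsilon)t_F$, and to one if $t\le(1-\epsilon)t_F$.
\end{theorem}
\begin{proof}
The rule is invariant under translations and invertible block circulant maps. We may thus take $\mu=0$ and $\Sigma_w=I$, so that $\|\Sigma_b\|\le\delta$ and $\tr\Sigma_b=t$. Let $H$ be the multiple of ${\rm bcirc}(\mathcal S_w)^{-1}$ whose Fourier blocks $H_j$ are inverses of Wishart matrices with mean $I$ and $m-c$ degrees of freedom. It is independent of $x_0$ and the centroids.

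We have $n_1/(m-c)\to\gamma'<1$. By the standard limits for inverse Wishart matrices, a unit vector $v$ satisfies $v^HH_jv\to(1-\gamma')^{-1}$ and $v^HH_j^2v\to(1-\gamma')^{-3}$ in $L^1$, and $\E\,v^HH_j^4v=O(1)$. Hence
\[
\tr(H\Sigma_b)=\frac{t(1+o_\PP(1))}{1-\gamma'},\qquad \tr H^2=\frac{n(1+o_\PP(1))}{(1-\gamma')^3},\qquad \|H\|=O_\PP(n^{1/4}).
\]

The rule maximizes $F_b=2x_0^TH\bar x_b-\bar x_b^TH\bar x_b$, where $\bar x_b\sim N(0,\Sigma)$ and $\Sigma=I/\nu+\Sigma_b$. Given $H$ and $x_0$, the variables $F_b$ with $b\ne a$ are independent and identically distributed. Their mean is $f=-\tr(H\Sigma)$, and their variance is
\[
\varsigma^2=4x_0^TH\Sigma Hx_0+2\tr\big((H\Sigma)^2\big)=(1+o_\PP(1))\Big(\frac4\nu+\frac2{\nu^2}\Big)\tr H^2 .
\]
Diagonalize this Gaussian quadratic polynomial. For $y=O(\sqrt{\log c})$, the conditional cumulant generating function of $(F_b-f)/\varsigma$ at $y$ is then seen to be $\frac{y^2}2(1+O(|y|\,\|H\|/\varsigma))$. The relative error tends to zero in probability. By the G\"artner--Ellis theorem \cite{Dembo}, for fixed $u>0$ the conditional probability that $F_b-f>u\varsigma\sqrt{\log c}$ is $c^{-u^2/2+o_\PP(1)}$. Consequently,
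\[
\max_{b\ne a}F_b=f+(1+o_\PP(1))\,\varsigma\sqrt{2\log c}.
\]
Given $H$ alone, $F_a$ has mean $f+2\tr(H\Sigma_b)$ and variance $O(\tr H^2)$. The assertion now follows from
\[
\frac{2\tr(H\Sigma_b)}{\varsigma\sqrt{2\log c}}=(1+o_\PP(1))\,\frac t{t_F}.\qedhere
\]
\end{proof}

For example, with two samples per class and $\gamma=0.4$, we have $t_F/t_*=\sqrt{15}/2\approx1.94$. At $t=1.5\,t_*$, Algorithm \ref{alg1} is correct with probability tending to one, while Fisher's rule is wrong with probability tending to one.

\section{Conclusion}\label{sec6}

In model \eqref{eq:model}, the closed-form solution does not need the rank condition in order to classify well. With $n_1/m$ bounded away from one, it is asymptotically minimax among all classifiers, so no iterative trace-ratio solver can improve its worst-case error. Under the rank condition, learning is impossible in the worst case over the range of Theorem \ref{th:rank}, unless further structure such as sparsity is present.

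The results concern Gaussian data with block circulant covariances, equal class sizes and a diffuse signal. The lower bounds allow $\Sigma_w$ to be arbitrarily ill-conditioned. Algorithm \ref{alg1} uses the untruncated solution and a largest-score decision, so the randomized truncation, the nearest-neighbor step and the sparse iteration of \cite{LiWu} are not analyzed here. The case $m\to\infty$ with $n_1/m\uparrow1$, and models that also contain a few strong discriminant directions, remain open.

\end{document}
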